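# The Best Convergence Factor of $k$-Step Iterative Methods for Large $k$

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $U$ be a compact set with more than one point, whose complement is connected and contains 1. Let $\kappa_k$ be the best convergence factor that a stationary $k$-step method with complex parameters can guarantee for spectra in $U$. We determine $\kappa_\infty=\lim\kappa_k$ from a covering map. It equals the optimal semi-iterative factor $\kappa$ if and only if $U$ is connected. We prove that $\kappa_k-\kappa_\infty=O(k^{-1}\log k)$, and that this is the exact order for every finite $U$. For finite unions of disjoint nondegenerate continua with boundaries of finite length, we obtain $\kappa_k/\kappa_\infty=1+k^{-1}\log(\kappa_\infty/\kappa)+o(k^{-1})$. The gap is $O(k^{-1})$ for connected sets and $O(k^{-2})$ for convex sets, and both orders are attained.

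*Subject Classifications:* 65F10, 30C80, 30E10.

**Contents**

1. Introduction
2. Background Material on Covering Maps
3. $k$-Step Methods and Subordination
4. An Upper Bound for Arbitrary Sets
5. Upper Bounds for Uniformly Perfect Sets
6. Lower Bounds
7. The Special Case of Convex Sets
8. Examples

## §1. Introduction

Consider a nonsingular linear system in fixed point form, $x=Tx+c$. A *stationary $k$-step method* for it is a recursion
$$y_m=\mu_0(Ty_{m-1}+c)+\mu_1y_{m-1}+\dots+\mu_ky_{m-k},\qquad \mu_0+\dots+\mu_k=1,\tag{1.1}$$
with complex parameters and $\mu_0\ne0$. Suppose that the spectrum of $T$ is known to lie in a compact set $U$. The asymptotic convergence factor of (1.1), for the worst such $T$ and the worst starting vectors, is
$$\max\{|\xi|:\ \xi^k=(\mu_0\lambda+\mu_1)\xi^{k-1}+\mu_2\xi^{k-2}+\dots+\mu_k\ \text{ for some }\lambda\in U\}.\tag{1.2}$$
Let $\kappa_k$ be the infimum of (1.2) over the parameters. It is nonincreasing in $k$.

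**Throughout, $U$ has more than one point, and $\Omega:=\overline{\mathbb C}\setminus U$ is connected and contains 1.** Let $g$ be the Green function of $\Omega$ with pole at $\infty$, and put $\kappa:=e^{-g(1)}$. If $U$ has capacity zero, put $\kappa:=0$.

For connected $U$, Niethammer and Varga [15, Theorem 8] proved that the Riemann map of $\Omega$ generates an optimal Euler method, whose factor is $\kappa$. This is also the optimum over all semi-iterative methods, and the latter statement extends to disconnected sets (Eiermann, Niethammer and Varga [8]; Eiermann, Li and Varga [7]). In general, however, the optimal Euler method needs all earlier iterates. Manteuffel, Starke and Varga [12] studied the computation of near-best parameters for a fixed $k$. We take up the following

**Question.** What is the limit of $\kappa_k$ when $U$ need not be connected, and how fast is it approached?

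In §2 we attach to $\Omega$ a covering map $F$ on the unit disk, which is the Riemann map when $U$ is connected. The limit turns out to be
$$\kappa_\infty:=\min\{|z|:F(z)=1\}.\tag{1.3}$$
It exceeds $\kappa$ for every disconnected $U$ (Lemma 1). Our main results concern
$$\Delta_k:=\log(\kappa_k/\kappa_\infty),$$
which has the same order as $\kappa_k-\kappa_\infty$. For every $U$,
$$0\le\Delta_k=O(k^{-1}\log k),\tag{1.4}$$
and this is the exact order for every finite $U$ (Theorems 5 and 11). If $U$ is uniformly perfect, in particular if it is connected, then $\Delta_k=O(k^{-1})$ (Theorem 6). If $U$ is a finite union of disjoint nondegenerate continua whose boundaries have finite length, then (Corollary 10)
$$\lim_{k\to\infty}k\Delta_k=\log(\kappa_\infty/\kappa).\tag{1.5}$$
This covers, for example, finitely many disjoint segments, disks or polygons. For convex $U$ we have $\Delta_k=O(k^{-2})$ (Theorem 12). In §8 we show that the order is exactly $k^{-2}$ for every convex polygon with interior points, and exactly $k^{-1}$ for a certain connected set.

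The map $F$ is, up to an inversion, the Hurwitz covering studied by Minda [14]. Its special case, the modular function, has been combined with qualitative approximation arguments in control theory (see Eremenko [9]). The closest quantitative result known to us is that of Andrievskii and Ruscheweyh [2]: if $f$ is holomorphic and univalent in the unit disk $D$ and $n$ is large, there is a polynomial $p$ of degree $n$ with $f((1-c/n)D)\subset p(D)\subset f(D)$, where $c$ is absolute. The connected case of Theorem 6 is an exterior counterpart of this. We know of no earlier form of (1.4), of (1.5), or of the exact orders in §8.

As in (1.2), we impose no univalence on the function which generates a method. Our lower bounds concern the methods (1.1), and are not asserted for the larger class of $(k,l)$-step methods [10].

## §2. Background Material on Covering Maps

We write $D_r=\{|z|<r\}$, $D=D_1$, $\mathbb T=\partial D$, $\mathbb H=\{\operatorname{Im}\tau>0\}$ and $d(w)=\operatorname{dist}(w,U)$. Normalized arc length on $\mathbb T$ is denoted by $dm$. Constants implied by $\lesssim$, $\asymp$ and $O$ may depend on $U$.

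Let $\Phi:\mathbb H\to\Omega\setminus\{\infty\}$ be a universal covering, with group $\Gamma\subset PSL_2(\mathbb R)$. Since $\infty$ is a puncture, we can normalize so that the stabilizer of $\infty$ in $\Gamma$ is generated by $\tau\mapsto\tau+1$, and
$$\Phi(\tau)=F(e^{2\pi i\tau}),\qquad F(z)=\gamma/z+\gamma_0+\gamma_1z+\cdots,\qquad\gamma>0 .$$
Then $F:D\setminus\{0\}\to\Omega\setminus\{\infty\}$ is the covering that belongs to the subgroup generated by a loop around $\infty$. As $F'$ has no zeros,
$$L(z):=\log(-z^2F'(z)/\gamma),\qquad L(0)=0,$$
is holomorphic in $D$. Schwarz's Lemma, applied to a branch of $\Phi^{-1}$, gives
$$d(\Phi(\tau))\le2\operatorname{Im}\tau\,|\Phi'(\tau)|.\tag{2.1}$$

Let $z_*=e^{2\pi i\tau_*}$ denote any point at which the minimum (1.3) is attained. If $U$ has positive capacity, then
$$h(z):=g(F(z))+\log|z|$$
is harmonic in $D$. It is nonnegative by the minimum principle, and
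$$h(z_*)=\log(\kappa_\infty/\kappa).\tag{2.2}$$

Let $X$ be the set of real points $x=A^{-1}(\infty)$ with $A\in\Gamma$. The modulus $c_x$ of the lower left entry of $A$ depends only on $x$. Both $X$ and $c_x$ have period 1, and
$$A'(\tau)=\frac1{c_x^2(\tau-x)^2},\qquad \operatorname{Im}A\tau=\frac{\operatorname{Im}\tau}{c_x^2|\tau-x|^2}.\tag{2.3}$$
By Shimizu's lemma, a nonzero lower left entry in $\Gamma$ has modulus at least 1. Applying this also to quotients of two elements, we get
$$c_x\ge1,\qquad |x-x'|\ge1/(c_xc_{x'})\quad(x\neq x').\tag{2.4}$$

**Lemma 1.** *We have $\kappa_\infty\ge\kappa$, with equality if and only if $U$ is connected. Moreover, with the value $+\infty$ allowed,*
$$2\pi\sum_{x\in X}\frac{\operatorname{Im}\tau_*}{c_x^2|\tau_*-x|^2}\ \ge\ \log(\kappa_\infty/\kappa).\tag{2.5}$$

*Proof.* If $U$ has capacity zero, it is disconnected and $\kappa=0<\kappa_\infty$. If $U$ is connected, $F$ is conformal and $h=0$. In the remaining case $\Gamma$ is not cyclic, so there is an $x\in X$. By (2.3), $\Phi(x+iy)\to\infty$ as $y\to0$. Thus $h\not\equiv0$, and so $h(z_*)>0$.

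Suppose that the series in (2.5) converges. By Harnack's theorem, the sum of $2\pi\operatorname{Im}A\tau$ over the cosets of the stabilizer of $\infty$ is a positive, $\Gamma$-invariant harmonic function. It descends to a function on $\Omega\setminus\{\infty\}$ which is at least $\log|w|-O(1)$ near $\infty$. Hence $g$ exists and is majorized by this function. Evaluation at $\tau_*$ gives (2.5). $\square$

## §3. $k$-Step Methods and Subordination

**Definition.** $\mathcal L_k$ is the set of functions $f(z)=a_{-1}z^{-1}+a_0+\dots+a_{k-1}z^{k-1}$ with $a_{-1}\ne0$. Such an $f$ is *admissible* if $f(D)\cap U=\emptyset$. We put $\varepsilon(f):=\log(|a_{-1}|/\gamma)$.

Following [15], we associate with (1.1) the function
$$\tilde p(\phi)=(1-\mu_1\phi-\dots-\mu_k\phi^k)/(\mu_0\phi).$$
These are exactly the members of $\mathcal L_k$ with $\tilde p(1)=1$. For $\xi\ne0$, the equation in (1.2) reads $\tilde p(1/\xi)=\lambda$. In particular, (1.2) is positive, since $\tilde p$ cannot omit two values in $\mathbb C$.

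If (1.2) has the value $r<1$, then $f(z)=\tilde p(z/r)$ is admissible and $f(r)=1$. Conversely, if $f$ is admissible and $f(z_1)=1$, then $\tilde p(\phi)=f(z_1\phi)$ defines a method with factor at most $|z_1|$.

**Lemma 2.** *After a rotation of its variable, each admissible $f\in\mathcal L_k$ has the form*
$$f(z)=F(ze^{-K(z)}),\qquad \operatorname{Re}K\ge0,\quad K(0)=\varepsilon(f),\tag{3.1}$$
*with $K$ holomorphic in $D$. If $f(z_1)=1$ with $z_1\in D$, then*
$$\log(|z_1|/\kappa_\infty)\ge\operatorname{Re}K(z_1)\ge\tfrac12(1-|z_1|)\,\varepsilon(f).\tag{3.2}$$
*In particular $\Delta_k\ge0$. If $\varepsilon(f)$ is sufficiently small, then $\Delta_k\lesssim\varepsilon(f)$.*

*Proof.* The only pole of $f$ in $D$ is the simple pole at 0. By the lifting criterion, the germ $F^{-1}\circ f$ at 0 extends to a holomorphic self-map of $D$ whose only zero is a simple zero at 0. Schwarz's Lemma gives (3.1). Then (3.2) follows from (1.3) and Harnack's inequality. Finally,
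$$|K(z)|\le\varepsilon(f)\,\frac{1+|z|}{1-|z|}.\tag{3.3}$$
So, for small $\varepsilon(f)$, Rouché's theorem gives a solution of $ze^{-K(z)}=z_*$ within $O(\varepsilon(f))$ of $z_*$. $\square$

To construct admissible functions, we use a form of the classical remainder formula for Bürmann series.

**Lemma 3.** *Let $G$ be holomorphic near $\overline D_r$ apart from a simple pole at 0, and let $G$ omit $U$. Let $W(z)/z$ be holomorphic and zero-free near $\overline D_r$, with $|W|>\rho$ on $\partial D_r$. Let $E(w,\zeta)$ be a polynomial in $w$ of degree at most $N$, with coefficients continuous on $W(\partial D_r)$ and $E(\zeta,\zeta)=1$. Put*
$$R(w):=\frac1{2\pi i}\int_{\partial D_r}G(z)\,E(w,W(z))\,\frac{W'(z)\,dz}{W(z)-w}\qquad(|w|\le\rho).$$
*Then $W$ has a holomorphic inverse $\omega:\overline D_\rho\to D_r$, and $f:=G\circ\omega-R$ belongs to $\mathcal L_N$. If $|R|<d(G\circ\omega)$ on $\partial D_\rho$, then $f$ omits $U$ in $D_\rho$.*

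*Proof.* The inverse exists by the argument principle. If $E$ is replaced by 1, the integral equals $G(\omega(w))-W'(0)\operatorname{Res}_0G/w$. Since $(1-E(w,\zeta))/(\zeta-w)$ is a polynomial in $w$ of degree less than $N$, we get $f\in\mathcal L_N$. For the last assertion, apply Rouché's theorem to $w(f-a)$ and $w(G\circ\omega-a)$, for each $a\in U$. $\square$

## §4. An Upper Bound for Arbitrary Sets

Near $\mathbb T$, the function $F$ can be exponentially large or exponentially close to $U$. The next lemma lets us remove the regions in which it varies too fast. It plays a role like that of Nazarov's regularization lemma in [13].

**Lemma 4.** *Let $\mu$ be a positive measure on $\mathbb T$ of mass $M\le1$. There is a univalent $\omega:D\to D$ with $\omega(0)=0$ and $\omega'(0)\ge e^{-M}$ such that, with absolute constants,*
$$|\omega(w)|\asymp|w|,\qquad|\omega'(w)|\asymp1,\qquad\int\frac{d\mu(s)}{|s-\omega(w)|^2}\lesssim1\qquad(w\in D).$$

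*Proof.* For $t\in\mathbb T$, let $b(t)$ be the least $b\ge0$ with
$$\int\frac{d\mu(s)}{(|s-t|+b)^2}\le1.\tag{4.1}$$
Then $b(t)\le1$ and $|b(s)-b(t)|\le|s-t|$. Equality holds in (4.1) at $b=b(t)$ if $b(t)>0$. Define
$$P(z):=c\int\frac{(1+b(s))s+z}{(1+b(s))s-z}\,d\mu(s).$$
For $z=(1-y)t$ with $0<y\le1$, we have $|(1+b(s))s-z|\asymp|s-t|+y+b(t)$. By (4.1), we can therefore fix an absolute $c\in(0,1/2]$ such that $|P'|\le1/2$. Also,
$$\operatorname{Re}P(z)\gtrsim\int\frac{b(s)\,d\mu(s)}{(|s-t|+y+b(t))^2}.\tag{4.2}$$

Suppose that $y\le b:=b(t)$, and let $S=\{s:b(s)\le\lambda b\}$ with $0<\lambda<1$. By (4.1), an arc of length $\lambda b$ which meets $S$ has mass at most $4\lambda^2b^2$. So $S$ contributes to the integral (4.1) at most a constant times
$$\sum_{j\ge0}\frac{\lambda^2b^2}{(j\lambda b+b)^2}\lesssim\lambda .$$
For a small absolute $\lambda$, this contribution is at most $1/2$. Then (4.2) yields
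$$\operatorname{Re}P(z)\gtrsim b(t)\qquad\text{if }y\le b(t).\tag{4.3}$$

The function $V(z)=ze^{P(z)}$ satisfies $|z|\le|V(z)|\le e|z|$ and $|V'|\asymp1$. By the argument principle it has an inverse $\omega$ on $D$, and $\omega'(0)=e^{-cM}$. At $z=\omega(w)$ we have $\operatorname{Re}P(z)<\log(1/|z|)$, so (4.3) forces $y\gtrsim b(t)$. Hence $|s-z|\gtrsim|s-t|+b(t)$, and (4.1) completes the proof. $\square$

**Theorem 5.** *For every $U$, we have $\Delta_k=O(k^{-1}\log k)$. In particular, $\kappa_k\to\kappa_\infty$.*

*Proof.* The function $F$ omits two values and has only one pole. By the second fundamental theorem for the disk, its Nevanlinna characteristic is $O(\log\frac1{1-r})$. By the lemma on the logarithmic derivative, the same bound holds for the mean of $\log^+|F'|$ on $|z|=r$ (see [11, Ch. 2]).

Let $n$ be large and $r=1-1/n$. Since $\operatorname{Re}L$ has mean zero, the measure $d\mu(t)=n^{-1}|\operatorname{Re}L(rt)|\,dm(t)$ has mass $O(n^{-1}\log n)$. Take $\omega$ from Lemma 4, and put
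$$G(w)=F(r\omega(w)),\qquad\Lambda(w)=L(r\omega(w)).$$
Differentiating the Schwarz integral of $L(rz)$ and using Lemma 4, we get
$$|\Lambda'|\lesssim n,\qquad|w^2G'(w)|\asymp|e^{\Lambda(w)}|\qquad\text{in }D.$$
For $1/2\le|w|\le r$, it follows that $|G'|\asymp|e^{\Lambda(w)}|$ on the disk of radius $1/n$ about $w$. By Landau's covering lemma, the image of this disk contains a disk about $G(w)$ of radius $\gtrsim|e^{\Lambda(w)}|/n$. Thus
$$d(G(w))\gtrsim|e^{\Lambda(w)}|/n\qquad(1/2\le|w|\le r).\tag{4.4}$$

Next we imitate $e^\Lambda$ by a polynomial, using the standard discretization of a potential. Choose a positive integer $N=O(n)$ with $N\ge2\sup|\Lambda'|$. The measure $d\nu=(N-2\operatorname{Re}[t\Lambda'(t)])\,dm$ is positive and has mass $N$. Comparison of Taylor coefficients gives
$$\Lambda(w)=\int\log(1-w\bar t)\,d\nu(t).$$
Divide $\mathbb T$ into $N$ arcs of unit mass, choose a point $t_j$ in each, and put $Q(w)=\prod_j(1-w\bar t_j)$. Then $\bigl|\log|Q(w)|-\operatorname{Re}\Lambda(w)\bigr|$ is at most the total variation of $t\mapsto\log|1-w\bar t|$. Therefore
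$$(2n)^{-2}\le|Qe^{-\Lambda}|\le(2n)^2\qquad\text{on }\overline D_r.\tag{4.5}$$

Write $\zeta^*=r^2/\bar\zeta$ and $Q^*(\zeta)=(\zeta/r)^N\overline{Q(\zeta^*)}$. This polynomial satisfies $|Q^*|\le|Q|$ on $\overline D_r$, and $|Q^*(\zeta)|\ge|Q(\zeta^*)|$ for $|\zeta|\ge r$. Apply Lemma 3 with
$$W(z)=z,\qquad\rho=n^{-6/n},\qquad E(w,\zeta)=\frac{w^nQ^*(w)}{\zeta^nQ^*(\zeta)}.$$
Extend $G$ from $\partial D_r$ to the exterior by $G(\zeta^*)$. The $\bar\partial$-derivative of this extension has modulus $\asymp|e^{\Lambda(\zeta^*)}|$. For $|w|=\rho$, Green's formula and (4.5) give
$$|R(w)|\lesssim n^4\rho^n|e^{\Lambda(w)}|\iint_{|\zeta|>r}\frac{dA(\zeta)}{|\zeta|^n|\zeta-w|}\lesssim n^{-2}|e^{\Lambda(w)}|.$$
By (4.4), $f=G-R$ omits $U$ in $D_\rho$ when $n$ is large. So $f(\rho z)\in\mathcal L_{N+n}$ is admissible, with
$$\varepsilon=-\log(\rho\, r\,\omega'(0))=O(n^{-1}\log n).$$
Lemma 2 and the monotonicity of $\kappa_k$ finish the proof. $\square$

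## §5. Upper Bounds for Uniformly Perfect Sets

The set $U$ is *uniformly perfect* if, for some $c>0$, it meets every annulus $cr\le|w-a|\le r$ with $a\in U$ and $0<r<\operatorname{diam}U$. Finite unions of nondegenerate continua have this property. We assume it throughout this section.

For such sets, the hyperbolic density of $\Omega$ is $\gtrsim1/d(w)$ where $d(w)\le1$. Also, $U$ has positive capacity and $g$ is Hölder continuous at $U$ (see [16] and [6, §III.3]). Hence, for some $\alpha\ge2$,
$$(1-|z|)|F'(z)|\lesssim d(F(z))\ \text{ if }d(F(z))\le1,\qquad\quad h(z)^\alpha\lesssim d(F(z))\ \text{ in }D.\tag{5.1}$$
The first inequality shows that, for $a\in U$, the function $\log\min(1,|F-a|)$ is Lipschitz in the hyperbolic metric of $D$. Its Lipschitz constant depends only on $U$.

Fix $\eta\in(0,1]$. In this section, implied constants may also depend on $\eta$. Let $H$ be holomorphic with $\operatorname{Re}H=h$. Let $P=P_n$ be holomorphic functions in $D$, to be chosen later, such that
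$$\operatorname{Re}P\ge0,\qquad P(0)=O(1),\qquad(1-|z|^2)|P'(z)|\le2t_n,\quad t_n\to0.\tag{5.2}$$
For large $n$, we apply Lemma 3 with $G=F$, $\rho=1$, the contour $\Sigma=\{|z|=e^{-\eta/n}\}$, and
$$W(z)=z\exp\frac{(1+\eta)H(z)+P(z)+2\eta}{n},\qquad E(w,\zeta)=u^n\Bigl(\frac{1-u^{n'}}{n'(1-u)}\Bigr)^s.$$
Here $u=w/\zeta$ and $n'=\lceil\eta n\rceil$. The second factor of $E$ localizes the integral, in the manner of the Jackson and Dzyadyk kernels. The integer $s\ge2$ is fixed below and depends only on $U$. On $\Sigma$ we have
$$|W|^n=\exp((1+\eta)h+\operatorname{Re}P+\eta)>1.$$

The degree of $E$ is at most $(1+s\eta)n$. On compact subsets of $D$, the remainder $R$ is exponentially small and $\omega$ tends to the identity. So $f$ takes the value 1 exponentially close to $W(z_*)$. Consequently, if
$$|R(w)|<d(F(\omega(w)))\qquad\text{for }|w|=1\text{ and all large }n,\tag{5.3}$$
then the choice $n=\lfloor k/(1+s\eta)\rfloor$ gives
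$$\limsup_{k\to\infty}k\Delta_k\le(1+s\eta)\Bigl((1+\eta)h(z_*)+2\eta+\limsup_{n\to\infty}\operatorname{Re}P_n(z_*)\Bigr).\tag{5.4}$$

To estimate $R$, fix $w\in\mathbb T$ and write
$$z_0=\omega(w),\qquad h_0=h(z_0),\qquad d_0=d(F(z_0))=|F(z_0)-a|\quad(a\in U).$$
For $z\in\Sigma$ put $u=w/W(z)$ and $q=1+n|1-u|$. Since $1-|u|\gtrsim1/n$, we have $q\asymp n|1-u|$.

By Harnack's gradient estimate and (5.2),
$$\Bigl|\frac{zW'(z)}{W(z)}-1\Bigr|\le\frac{(1+\eta)h(z)+t_n}{n\log(1/|z|)}\qquad(z\in D).\tag{5.5}$$
So $|W'/W|\lesssim1+h$ on $\Sigma$. The integral defining $R$ does not change if we subtract from $F$ a function $l$ which is affine in $u$. Indeed, in the variable $\zeta=W(z)$, the subtracted integrand is holomorphic for $|\zeta|>1$ and is $O(\zeta^{-2})$. Hence
$$|R(w)|\lesssim\int_\Sigma|F-l|\,e^{-h}\,e^{-\eta h/2-\operatorname{Re}P}\,q^{-s-1}\,n\,|dz|.\tag{5.6}$$

We need three further estimates. First, $|W(z_0)|=1$ means that
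$$n\log(1/|z_0|)=(1+\eta)h_0+\operatorname{Re}P(z_0)+2\eta .$$
By Harnack's inequality, $1-|z_0|\lesssim n^{-1/2}$. By (5.5), $|z_0W'(z_0)|\gtrsim1/(1+h_0)$. The residue theorem shows that the mean of $(1+u)/(1-u)$ over $\Sigma$ is $2w/(z_0W'(z_0))-1$. Taking real parts, we find
$$\int_\Sigma q^{-2}\,n\,|dz|\lesssim1+h_0.\tag{5.7}$$

Second, the Cauchy–Schwarz inequality in the Herglotz representation of $H$, together with (5.2), gives
$$u=\frac{z_0}{z}e^{-Y},\qquad|Y|\lesssim\bigl(\sqrt{h(z)h_0}+t_n\bigr)|z-z_0|.\tag{5.8}$$
Let $\Sigma_1=\{z\in\Sigma:h(z)h_0\le c_0\}$ and $\Sigma_2=\Sigma\setminus\Sigma_1$. If $c_0=c_0(\eta)>0$ is small and $n$ is large, then $|Y|\le|z-z_0|/4$ on $\Sigma_1$. Hence
$$q\gtrsim1+n|z-z_0|\qquad\text{on }\Sigma_1.\tag{5.9}$$

Third, $|F-a|e^{-h}\lesssim\min(1,|F-a|)$ on $\Sigma$. The hyperbolic distance from $z\in\Sigma$ to $z_0$ is at most $2\log(1+n|z-z_0|)+O(1)$. By the Lipschitz property noted after (5.1), and by (5.2), we can therefore fix $s=s(U)\ge2$ such that
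$$|F-a|\,e^{-h-\operatorname{Re}P}\lesssim d_0\,e^{-\operatorname{Re}P(z_0)}(1+n|z-z_0|)^{s-1}\qquad\text{on }\Sigma.\tag{5.10}$$

Now take $l=a$ in (5.6). Use (5.9) and (5.10) on $\Sigma_1$, and (5.7) on $\Sigma_2$. The result is
$$|R(w)|\lesssim d_0\,e^{-\operatorname{Re}P(z_0)}+J,\qquad J:=(1+h_0)\sup_{\Sigma_2}e^{-\eta h/2-\operatorname{Re}P},\tag{5.11}$$
where $J=0$ if $\Sigma_2$ is empty. This leads to

**Theorem 6.** *If $U$ is uniformly perfect, in particular if $U$ is connected, then $\Delta_k=O(1/k)$.*

*Proof.* Take $\eta=1$, and let $P$ be a constant $B>0$. The constant in (5.11) does not depend on $B$. If $\Sigma_2$ is not empty, (5.1) gives
$$J\le e^{-B}(1+h_0)e^{-c_0/(2h_0)}\lesssim e^{-B}h_0^\alpha\lesssim e^{-B}d_0.$$
So (5.3) holds for a sufficiently large $B$, and (5.4) applies. $\square$

To obtain the exact constant, we make $P$ large only where $F$ is far from affine. This is a small region when the boundary has finite length.

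**Lemma 7.** *Let $U$ be a finite union of disjoint nondegenerate continua whose boundaries have finite length (one-dimensional Hausdorff measure). Then*
$$\beta(z):=h(z)+(1-|z|)\,|F''(z)/F'(z)|$$
*has nontangential limit 0 almost everywhere on $\mathbb T$.*

*Proof.* Write $F=\psi\circ F_0$. Here $\psi$ is a conformal map, fixing $\infty$, from a domain bounded by finitely many circles onto $\Omega$, and $F_0$ is the corresponding covering of that domain. Its group is finitely generated and of the second kind, so the limit set has measure zero [3]. Thus $F_0$ continues conformally across almost every point of $\mathbb T$.

Take a collar in $\Omega$ between one component of $U$ and an analytic curve, and cut it along a line segment. This gives a bounded simply connected domain whose boundary has finite length. Its Riemann map $\psi_1$ has $\psi_1'\in H^1$ [17, Ch. 10]. By reflection, $\psi_1^{-1}\circ\psi$ continues conformally across the corresponding circle, one point excepted.

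It follows that $\psi'$, and hence $F'$, has finite nonzero nontangential limits almost everywhere. At such a point, $(1-|z|)F''(z)\to0$ nontangentially, by Cauchy's estimate. Also $h\to0$, by (2.1) and (5.1). $\square$

**Theorem 8.** *Under the assumption of Lemma 7, $\limsup k\Delta_k\le\log(\kappa_\infty/\kappa)$.*

*Proof.* Let $I_z=\{t\in\mathbb T:|t-z/|z||<1-|z|\}$. By Lemma 7, the function
$$t\mapsto\sup\{\beta(z):t\in I_z,\ 1-|z|\le n^{-1/3}\}$$
tends to 0 in measure. So there are positive $b_n\to0$ such that it exceeds $b_n$ only on a set of measure at most $b_n$. Let $H_n$ be $b_n^{-1}$ times the Schwarz integral of the indicator of this set. Put
$$t_n=|\log b_n|^{-1/2},\qquad P_n=t_n\log(1+H_n).$$
Since $0\le H_n(0)\le1$, condition (5.2) holds and $P_n(z_*)\to0$. The arc $I_z$ has harmonic measure $\gtrsim1$ at $z$. Hence there are numbers $B_n\to\infty$ such that
$$\operatorname{Re}P_n(z)\ge B_n\qquad\text{whenever }1-|z|\le n^{-1/3}\text{ and }\beta(z)>b_n.\tag{5.12}$$

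We claim that $R(w)=o(d_0)$ uniformly on $\mathbb T$. It suffices to consider sequences of pairs $(n,w)$ along which $h_0$ and $\operatorname{Re}P(z_0)$ have limits in $[0,\infty]$.

First, $J=o(d_0)$. If $h_0\to0$ or $h_0\to\infty$, this follows from $J\le(1+h_0)e^{-\eta c_0/(2h_0)}=o(h_0^\alpha)$. Otherwise $d_0\gtrsim1$, and $h\gtrsim1$ on $\Sigma_2$, so that $J\to0$ by (5.12). In view of (5.11), the claim is proved if $\operatorname{Re}P(z_0)\to\infty$.

Suppose now that $\operatorname{Re}P(z_0)$ is bounded. By (5.2), $\operatorname{Re}P$ is bounded on each hyperbolic disk of fixed radius about $z_0$. By (5.12), $\beta\to0$ uniformly on that disk. In particular $g(F(z_0))\to0$. Thus $d_0\le1$ eventually, and $|F'(z_0)|\lesssim nd_0$ by (5.1). In (5.6) take
$$l=F(z_0)+z_0F'(z_0)(1-u),$$
and fix $M>1$.

On the part of $\Sigma$ where $n|z-z_0|\le M$, (5.8) gives $1-u=(z-z_0)/z_0+o(1/n)$. Also $F'/F'(z_0)\to1$ uniformly on the segments $[z_0,z]$. Hence $F-l=o(d_0)$ there, and this part contributes $o(d_0)$.

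Elsewhere we use $|F-l|\lesssim|F-a|+d_0q$. By (5.9) and (5.10), the rest of $\Sigma_1$ contributes $O(d_0/M)$. By (5.7), the rest of $\Sigma_2$ contributes $O(J)$. Since $M$ is arbitrary, the claim follows.

So (5.3) holds. Let $\eta\to0$ in (5.4) and use (2.2). $\square$

## §6. Lower Bounds

For each large $k$, choose an admissible $f_k\in\mathcal L_k$ in the form (3.1), with exponent $K_k$, and a point $z_k$ such that
$$f_k(z_k)=1,\qquad\log|z_k|\le\log\kappa_k+k^{-3}.$$
Put $\varepsilon_k=\varepsilon(f_k)$. By (3.2) and Theorem 5,
$$\varepsilon_k\lesssim\operatorname{Re}K_k(z_k)\le\Delta_k+k^{-3}.\tag{6.1}$$
In the half-plane, (3.1) becomes
$$f_k(e^{2\pi i\tau})=\Phi(w_k(\tau)),\qquad w_k(\tau)=\tau+\chi_k(\tau),\qquad\chi_k(\tau)=\frac{i}{2\pi}K_k(e^{2\pi i\tau}).$$
There is a positive measure $\sigma_k$ of period 1, with $\sigma_k([0,1))=\varepsilon_k/(2\pi^2)$, such that
$$\operatorname{Im}\chi_k(\tau)=\int_{\mathbb R}\frac{\operatorname{Im}\tau\,d\sigma_k(t)}{|\tau-t|^2}.\tag{6.2}$$
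By (3.3),
$$|\chi_k(\tau)|\lesssim\varepsilon_k/\operatorname{Im}\tau\qquad(\operatorname{Im}\tau\le1).\tag{6.3}$$

Fix $a\in U$. The polynomial $z(f_k(z)-a)$ has degree at most $k$ and no zeros in $D$. Summing over its zeros, we get $\operatorname{Re}[zf_k'/(f_k-a)]\le k/2$ in $D$. Now $\Phi'/(\Phi-a)\to-2\pi i$ uniformly as $\operatorname{Im}\tau\to\infty$. Using $\Phi=\Phi\circ A$ and (2.3), we obtain for every $x\in X$
$$-\operatorname{Re}\frac{(1+\theta)\,w_k'(\tau)}{c_x^2\,(w_k(\tau)-x)^2}\le\frac k2,\tag{6.4}$$
where $\theta\to0$, uniformly in $x$, $k$ and $\tau$, as $\operatorname{Im}w_k/(c_x^2|w_k-x|^2)\to\infty$.

**Theorem 9.** *For every $U$, we have $\liminf k\Delta_k\ge\log(\kappa_\infty/\kappa)$. In particular, $k\Delta_k\to\infty$ if $U$ has capacity zero.*

*Proof.* Suppose that $k\Delta_k\to\ell<\infty$ along a subsequence. By (6.1), $k\varepsilon_k$ is bounded. Passing to a further subsequence, we may assume that $k\sigma_k\to\sigma$ weakly on $\mathbb R/\mathbb Z$, and that $z_k$ converges. Its limit is a minimizing point $z_*$ in (1.3). By (6.1) and (6.2),
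$$\ell\ge2\pi\int_{\mathbb R}\frac{\operatorname{Im}\tau_*\,d\sigma(t)}{|\tau_*-t|^2}.$$
In view of (2.5), it suffices to prove that $\sigma(\{x\})\ge c_x^{-2}$ for each $x\in X$.

By (6.3), a subsequence of $\sqrt k\,\chi_k(x+\zeta/\sqrt k)$ converges locally uniformly in $\mathbb H$. The limit $\chi$ satisfies $\operatorname{Im}\chi\ge0$ and $|\chi(\zeta)|\lesssim1/\operatorname{Im}\zeta$. So $\chi(\zeta)$ is the integral of $1/(t-\zeta)$ against a positive measure of some finite mass $V$. For every $y>0$,
$$y\operatorname{Im}\chi(iy)=\lim\int\frac{y^2\,k\,d\sigma_k(t)}{k(t-x)^2+y^2}\le\sigma(\{x\}).$$
Letting $y\to\infty$, we get $V\le\sigma(\{x\})$.

Put $G(\zeta)=1/(\zeta+\chi(\zeta))$. At $\tau=x+\zeta/\sqrt k$ we have $\theta\to0$, so (6.4) gives
$$\operatorname{Re}G'\le c_x^2/2\qquad\text{in }\mathbb H.\tag{6.5}$$
Moreover, $\operatorname{Im}G<0$ and $G(iy)=(iy)^{-1}+V(iy)^{-3}+o(y^{-3})$ as $y\to\infty$. By the Hamburger–Nevanlinna theorem [1, §3.2], $G(\zeta)=\int d\nu(t)/(\zeta-t)$ for a probability measure $\nu$ with mean 0 and variance $V$. Since $y^2G'(t+iy)\to\nu(\{t\})$ as $y\to0$, (6.5) shows that $\nu$ has no atoms.

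We finish with the symmetrization that underlies Voiculescu's free Cramér–Rao inequality [18]. By (6.5),
$$\iint\frac{(t-t')^2\,d\nu(t)\,d\nu(t')}{(t-t')^2+y^2}=\iint(t-t')\operatorname{Re}[G(t+iy)-G(t'+iy)]\,d\nu(t)\,d\nu(t')\le c_x^2V.$$
The left side tends to 1 as $y\to0$. Hence $\sigma(\{x\})\ge V\ge c_x^{-2}$. $\square$

Theorems 8 and 9 together give

**Corollary 10.** *If $U$ is a finite union of disjoint nondegenerate continua whose boundaries have finite length, then*
$$\kappa_k=\kappa_\infty\Bigl(1+\frac1k\log\frac{\kappa_\infty}{\kappa}+o\Bigl(\frac1k\Bigr)\Bigr).$$

For finite sets, we use a growing number of points of $X$ at once.

**Theorem 11.** *If $U$ is finite, then $\Delta_k\asymp k^{-1}\log k$ as $k\to\infty$.*

*Proof.* Let $S(Z)$ be the sum of $c_x^{-2}$ over all $x\in X\cap[0,1)$ with $c_x\le Z$. We first show that $S(Z)\gtrsim\log Z$ for large $Z$.

Let $U=\{a_1,\dots,a_N\}$. By (2.1), on the line $\operatorname{Im}\tau=y\le1$,
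$$\log\frac1y\le\log|\Phi'|-\sum_j\log|\Phi-a_j|+(N-1)\log^+|\Phi|+O(1).$$
The functions $z^2F'$ and $z(F-a_j)$ are holomorphic and zero-free in $D$. So the means of $\log|\Phi'|$ and $\log|\Phi-a_j|$ over a period are bounded.

If $|\Phi(\tau)|$ is large, there is an $A\in\Gamma$ with $\operatorname{Im}A\tau\ge2$, and then $\log|\Phi(\tau)|\le2\pi\operatorname{Im}A\tau+O(1)$. By (2.3), the corresponding $x$ has $c_x\le y^{-1/2}$. Integrating (2.3), we conclude that
$$\frac{\log(1/y)}{N-1}-O(1)\le\int_0^1\log^+|\Phi(\xi+iy)|\,d\xi\le2\pi^2S(y^{-1/2})+O(1),$$
as required.

Now let $k$ be large, and consider the $x\in X$ with $c_x\le k^{1/10}$. Put $y_x=1/(2c_x\sqrt k)$. By the intermediate value theorem, we can choose $\tau_x=\xi_x+iy_x$ with $\operatorname{Re}w_k(\tau_x)=x$ and $\tau_{x+1}=\tau_x+1$. We claim that
$$\operatorname{Im}\chi_k(\tau_x)\ge y_x/4.\tag{6.6}$$
If not, then $|\chi_k'(\tau_x)|\le1/4$ by the Schwarz–Pick lemma, and $w_k(\tau_x)=x+iy'$ with $y_x\le y'\le5y_x/4$. Since $1/(c_x^2y')\ge k^{2/5}$, the number $\theta$ in (6.4) is small. The left side of (6.4) is then at least $1/(2c_x^2y'^2)>k$, a contradiction.

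By (6.1), (6.3) and Theorem 5, $|\xi_x-x|\lesssim k^{-2/5}\log k$. So, by (2.4), the points $\xi_x$ are at least $k^{-1/5}/2$ apart. As $y_x\le k^{-1/2}$, it follows that $\sum_xy_x^2/|\tau_x-t|^2\le2$ for all real $t$.

Multiply (6.6) by $y_x$ and sum over $x\in[0,1)$. With (6.2) and periodicity, this gives
$$\frac{S(k^{1/10})}{16k}\le\int_{[0,1)}\sum_x\frac{y_x^2}{|\tau_x-t|^2}\,d\sigma_k(t)\le\frac{\varepsilon_k}{\pi^2}.$$
Now (6.1) yields the lower bound. The upper bound is Theorem 5. $\square$

## §7. The Special Case of Convex Sets

For convex $U$, a linear summability method applied to the Laurent series of $F$ gives a better order.

**Theorem 12.** *If $U$ is convex, then $\kappa_k-\kappa=O(k^{-2})$.*

*Proof.* For a segment we have $F\in\mathcal L_2$. So let $U$ have interior points. Then $\theta\mapsto F(e^{i\theta})$ is an absolutely continuous parametrization of $\partial U$. Convexity means that $\operatorname{Re}(1+zF''/F')<0$. By the Herglotz formula, the speed $v$ of the parametrization therefore satisfies
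$$\log v(\theta)=\log\gamma+2\int\log|e^{i\theta}-t|\,d\mu(t)$$
for a probability measure $\mu$. On any interval $I$, the maximum of $\log|e^{i\theta}-t|$ exceeds its mean by at most an absolute constant. By Jensen's inequality,
$$\sup_Iv\lesssim\frac1{|I|}\int_Iv.\tag{7.1}$$

Let $j(t)$ be the multiple of $(\sin\frac{nt}2/\sin\frac t2)^6$ with integral 1 over $[-\pi,\pi]$. Then $e_n:=\int(1-\cos t)j\,dt\asymp n^{-2}$, and $\int t^4j\,dt\lesssim n^{-4}$. Put
$$j_0(t)=\Bigl(2-\frac{1-\cos t}{e_n}\Bigr)j(t).$$
This function has integral 1, and $j_0\le2j$. Fix an absolute $b$ such that $j_0\le0$ for $b/n\le|t|\le\pi$, and $\int_{|t|\le b/n}j\,dt\ge1/2$. With a constant $B>2b$ to be chosen, define
$$f(e^{i\theta})=\int_{-\pi}^{\pi}F(e^{i(\theta+t)})\Bigl[2j_0(t)-\tfrac12j(t-B/n)-\tfrac12j(t+B/n)\Bigr]dt .$$
The kernel is real and even, and has integral 1. For large $n$ we have $f\in\mathcal L_{3n}$ and $\varepsilon(f)=O(n^{-2})$. By Lemmas 1 and 2, it remains to show that $f$ is admissible.

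Fix $\theta$ and a supporting line of $U$ at $F(e^{i\theta})$. Let $\delta$ be the signed distance from this line, nonnegative on $U$, and put $s(t)=\delta(F(e^{i(\theta+t)}))$. Let $s_0=s(t_0)$ be the maximum of $s$ on $|t|\le b/n$. By symmetry, assume $t_0\ge0$. We claim that, for a suitable $B=B(U)$ and all large $n$,
$$s(t)\ge16s_0\qquad\text{for }|t-B/n|\le b/n.\tag{7.2}$$
We may assume $s_0>0$. The derivative of $s$ with respect to arc length is $\sin\varphi$, where the angle $\varphi\ge0$ between the line and the tangent is nondecreasing. Since $U$ contains a disk, there is a $\varphi_0\in(0,\pi/2]$ such that $\varphi\le\pi-\varphi_0$ on all sufficiently short arcs. On such an arc, each value of $\sin\varphi$ is at least $\sin\varphi_0$ times any earlier value. With $\ell(t)=\int_\theta^{\theta+t}v$, we get
$$s(t)\ge s_0\sin\varphi_0\,\bigl(\ell(t)/\ell(t_0)-1\bigr).$$
By (7.1), $\ell(t)/\ell(t_0)\gtrsim(B-b)/b$. This proves (7.2).

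It follows that $\delta(f(e^{i\theta}))\le4s_0-\frac14\cdot16s_0=0$. So the linear homotopy from $F$ to $f$ on $\mathbb T$ avoids the interior of $U$. For each interior point $a$, the function $f-a$ thus has winding number $-1$ on $\mathbb T$. It has one pole in $D$, and hence no zero. Since $f(D)$ is open and $U$ is the closure of its interior, $f$ is admissible. $\square$

## §8. Examples

For connected $U$ the set $X$ is empty, and Theorem 9 gives no information. We use instead the following lemma, in the notation of §6.

**Lemma 13.** *Let $U$ be connected. Along a subsequence, let $\tau_k=\xi_k+i/k$ satisfy $k\operatorname{Im}\chi_k(\tau_k)\to0$, and put $x_k=\operatorname{Re}w_k(\tau_k)$. If*
$$\Phi'(x_k+\zeta/k)/\Phi'(x_k+i/k)\to\Psi(\zeta)$$
*locally uniformly in $\mathbb H$, then $\Psi$ extends to an entire function.*

*Proof.* The functions $k[\chi_k(\xi_k+\zeta/k)-\operatorname{Re}\chi_k(\tau_k)]$ have nonnegative imaginary part and tend to 0 at $\zeta=i$. So they tend to 0 locally uniformly, and
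$$\Psi_k(\zeta):=\frac{(\Phi\circ w_k)'(\xi_k+\zeta/k)}{\Phi'(x_k+i/k)}\to\Psi(\zeta)\qquad\text{in }\mathbb H.$$

We bound $\Psi_k$ on the line $\operatorname{Im}\zeta=1$. There $|w_k'|\le1+k\operatorname{Im}\chi_k\lesssim|\zeta|^2$, by the Schwarz–Pick and Harnack inequalities. Also $\operatorname{Im}w_k\lesssim1$, by (6.1), (6.3) and Theorem 6. The hyperbolic distance from $w_k$ to $x_k+i/k$ is at most $2\log|\zeta|+O(1)$. Finally,
$$\Phi'(\tau)=-2\pi i\gamma\exp\bigl(-2\pi i\tau+L(e^{2\pi i\tau})\bigr),$$
and $(1-|z|)|L'(z)|$ is bounded, by Koebe's distortion theorem. Together these facts give $|\Psi_k(\zeta)|\lesssim|\zeta|^N$ on the line, for a fixed integer $N$.

Since $f_k\in\mathcal L_k$, the function $\Psi_k$ is a linear combination of the exponentials $e^{2\pi ij\zeta/k}$ with $-1\le j<k$. Hence $e^{-2\pi i\zeta}\Psi_k(\zeta)/(\zeta-2i)^N$ is bounded in $\operatorname{Im}\zeta\le1$. By the Phragmén–Lindelöf principle, the bound is uniform in $k$. Vitali's theorem now continues $\Psi$ to $\operatorname{Im}\zeta<1$. $\square$

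**Example 1.** Let $U$ be a convex polygon with interior points, such as one of the rectangles in [15, Example 5]. Then
$$\kappa_k-\kappa\asymp k^{-2}.$$
By Theorem 12 and (6.1), we need only exclude that $k^2\varepsilon_k\to0$ along a subsequence. Let $\xi\in\mathbb R$ correspond to a vertex, at which $\Omega$ has angle $\lambda\pi$ with $1<\lambda<2$. By the Schwarz–Christoffel formula, $\Phi'(\tau)\sim c(\tau-\xi)^{\lambda-1}$ with $c\ne0$. For $\xi_k=\xi$, (6.3) would give $\chi_k(\tau_k)=o(1/k)$. Lemma 13 would then make $(\zeta/i)^{\lambda-1}$ entire, which is false.

**Example 2.** There is a connected $U$ with
$$\kappa_k-\kappa\asymp k^{-1}.$$
Let $L(z)=\delta\sum_{j\ge1}z^{2^j}$. Define $F$ by $F'=-z^{-2}e^L$ and $F(1/2)=1$; there is no residue, because $F'$ is even. For small $\delta>0$ we have $(1-|z|^2)|L'(z)|\le|z|$. This is Becker's univalence criterion [4] for the function $F(1/\zeta)$ in $|\zeta|>1$. So $F$ is univalent, and we take $U=\overline{\mathbb C}\setminus F(D)$.

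By Theorem 6 and (6.1), we need only exclude that $k\varepsilon_k\to0$ along a subsequence. The mean of $\operatorname{Im}\chi_k$ over a period is $\varepsilon_k/(2\pi)$, so we could then choose $\tau_k$ as in Lemma 13. By a diagonal argument, along a further subsequence,
$$\frac1k\,\frac{\Phi''}{\Phi'}\Bigl(x_k+\frac\zeta k\Bigr)\to2\pi i\delta\sum_{j\in\mathbb Z}u_j\,b\,2^je^{2\pi ib2^j\zeta}$$
locally uniformly in $\mathbb H$, where $1\le b\le2$ and $|u_j|=1$. So the limit $\Psi$ exists, and this series equals $\Psi'/\Psi$. By Lemma 13, it is meromorphic in $\mathbb C$.

The terms with $j<0$ have an entire sum. The others form a Hadamard gap series in $e^{2\pi ib\zeta}$ with radius of convergence 1, which cannot be continued across any real point. This is a contradiction.

**Example 3.** Let $U=\{-1,0\}$. Then $F=-1+1/\lambda$, where $\lambda(z)=16z-128z^2+\cdots$ is the modular function in terms of the nome $z=e^{\pi i\tau}$. We have $F=1$ exactly when $\lambda=1/2$, that is, when $\tau$ is equivalent to $i$ under the congruence group of level 2. The largest imaginary part in this orbit is 1, so $\kappa_\infty=e^{-\pi}\approx0.0432$. Theorem 11 gives
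$$\kappa_k-e^{-\pi}\asymp k^{-1}\log k .$$
For comparison, the optimal Euler method for the enclosing segment $[-1,0]$ has factor $3-2\sqrt2\approx0.1716$, while $\kappa=0$.
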